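# On the Price of Capacities and Priorities in Covering Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a 0,1 matrix whose covering programs have integrality gap at most $\gamma$ for all demands, costs and upper bounds. Chakrabarty, Grant and Könemann asked how much is lost when the columns of $A$ are given capacities or priorities. We determine the worst-case loss in the integrality gap.

With $k\ge2$ priority levels, the gap is $O(\gamma\log k)$. The same bound holds for the knapsack-cover relaxation when the capacities lie in $k$ dyadic ranges, which gives $O(\gamma\log\log 4S)$ for capacity ratio $S$. Both gap bounds are tight up to constants for all $\gamma$ and $k$. They yield randomized approximation algorithms whenever the 0,1 program can be rounded efficiently within $\gamma$. The main tool is a union theorem: imposing any $k$ 0,1 covering systems of gap $\gamma$ simultaneously gives gap $O(\gamma\log k)$.

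For totally unimodular matrices and unit costs, we show that the loss is constant. Both the priority and the capacitated problem then have constant-factor approximations, for arbitrary priorities and capacities.

## 1 Introduction

For a matrix $A\in\{0,1\}^{m\times n}$ and non-negative integral vectors $b,c,d$, the *0,1-covering integer program* (0,1-CIP) $\mathtt{Cov}(A,b,c,d)$ is
$$\min\{c^Tx:\ Ax\ge b,\ 0\le x\le d,\ x\text{ integral}\}.$$
A *fractional solution* satisfies every constraint except possibly integrality. The *integrality gap* $\gamma(A)$ is the least $\gamma\ge1$ such that, for all $b,c,d$ and every fractional solution $x$, some integral solution costs at most $\gamma\,c^Tx$. Deleting rows or zeroing columns cannot increase $\gamma(A)$, since entries of $b$ and $d$ may be zero. If $A$ is totally unimodular (TU), then $\gamma(A)=1$.

Chakrabarty, Grant and Könemann [5] studied two extensions of these programs.

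**Column-restricted programs (CCIPs).** Column $j$ has a positive integral supply, or capacity, $s_j$. The matrix $A$ is replaced by $A[s]$, where $A[s]_{ij}=A_{ij}s_j$.

**Priority programs (PCIPs).** Column $j$ has a priority $s_j$, and row $i$ has a threshold $\pi_i$. The matrix $A[s,\pi]$ keeps the entry $A_{ij}$ if $s_j\ge\pi_i$ and has a zero there otherwise. Every row has demand one.

They gave an $O(\gamma+\omega)$-approximation for CCIPs, provided the 0,1-CIP and its PCIPs can be rounded within factors $\gamma$ and $\omega$. They conjectured that $O(\gamma)$ is achievable, and raised two questions. Is $\omega=O(\gamma)$? Is $\omega$ at least bounded for TU matrices?

We find the worst-case value of $\omega$, up to constants, in terms of $\gamma$ and the number of priorities. This gives a guarantee for CCIPs that needs no hypothesis on the priority problem. We also answer the second question positively for unit costs.

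### 1.1 Related work

General covering programs have an $O(\log m)$-approximation [10], based on knapsack-cover inequalities [4]. The paper [5] bounds $\omega$ by a constant for line cover and for unit-cost rooted tree cover.

Later progress came from counting rows. Refining Varadarajan's quasi-uniform sampling [14], Chan, Grant, Könemann and Sharpe [6] proved constant gaps for matrices with few distinct sparse rows. They deduced constant-factor approximations for weighted priority and capacitated covering on network matrices. Bansal and Pruhs [2] obtained a doubly logarithmic ratio for capacitated covering by anchored rectangles, and Banik, Raman and Ray [1] obtained a constant ratio for unit disks.

A small integrality gap does not imply such a row count. For example, the edge-vertex matrix of a complete bipartite graph is TU and has quadratically many rows with two ones. From $\gamma$ alone, the best earlier bound we know is $\omega=O(\gamma\log^2k)$, by the standard splitting of the priority range into dyadic intervals. For a union of $k$ unrelated systems, rounding each separately gives $\gamma k$.

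Our lower bound uses the rectangles of Pach and Tardos [12]. Their construction, together with the multi-cover theorem of [3], already implies that $\omega/\gamma$ is unbounded. We add that the two factors $\gamma$ and $\log k$ must be multiplied.

### 1.2 Technical contributions and statement of results

The algorithmic parts of Theorems 1 and 2 use the first assumption of [5]. The gap bounds do not need it.

**Assumption 1.** Given $b,c,d$ and a fractional solution $x$ of $\mathtt{Cov}(A,b,c,d)$, one can find an integral solution of cost at most $\gamma\,c^Tx$ in polynomial time.

All our algorithms are randomized and return feasible solutions. Their guarantees refer to expected cost.

**General matrices.**

**Theorem 1.** *Suppose the rows of a 0,1 matrix $A$ are partitioned into $k\ge2$ blocks, each of integrality gap at most $\gamma$. Then $\gamma(A)=O(\gamma\log k)$. If the blocks satisfy Assumption 1, the rounding can be done in polynomial time.*

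The algorithm samples columns independently and then repairs each block on its own. This is the familiar scheme of rounding with alteration; see [7]. The new point is that a bound on the gap, with no further structure, makes the repair cost fall exponentially with the sampling rate.

**Theorem 2.** *Let $A$ be a 0,1 matrix with $\gamma(A)\le\gamma$, and let $k\ge 2$.*

*(a) Every PCIP on $A$ with at most $k$ distinct priorities has integrality gap $O(\gamma\log k)$.*

*(b) If $\lfloor\log_2s_j\rfloor$ takes at most $k$ values, the knapsack-cover relaxation of $\mathtt{Cov}(A[s],b,c,d)$ has integrality gap $O(\gamma\log k)$. In particular, the gap is $O(\gamma\log\log4S)$, where $S=s_{\max}/s_{\min}$.*

*Under Assumption 1, polynomial-time algorithms attain these ratios.*

The upper bounds $x\le d$ are respected exactly, and no relation between supplies and demands is assumed.

**Theorem 3.** *For all integers $g\ge1$ and $h\ge2$, there is a 0,1 matrix $A$ with $\gamma(A)=O(g)$ that has*

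- *a unit-cost PCIP with at most $2^h$ priorities and integrality gap at least $gh/8$, and*
- *a unit-cost CCIP with at most $2^h$ supply values and knapsack-cover gap at least $gh/8$.*

**Totally unimodular matrices.**

**Theorem 4.** *Let $A$ be a TU 0,1 matrix and let all costs be one. Then the canonical relaxation of every PCIP on $A$, and the knapsack-cover relaxation of every CCIP on $A$, have integrality gap $O(1)$. Both problems have polynomial-time $O(1)$-approximation algorithms.*

The proof uses Seymour's decomposition to cut each row into three pieces. Two pieces come from a family to which [6] applies. The third is handled at a single node of the decomposition. By Theorem 3, total unimodularity cannot be weakened here to $\gamma(A)=O(1)$.

## 2 A union theorem for 0,1-CIPs

In this section we prove Theorem 1. A *random rounding* of $p\in\mathbb R^n_+$ is a vector $W$ with independent coordinates $W_j\in\{\lfloor p_j\rfloor,\lceil p_j\rceil\}$ and $\mathbb EW=p$.

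### 2.1 A comparison lemma

The gap hypothesis will give us a cheap vector $Z\le W$ that covers every row which $W$ covers many times over. The next lemma turns this into information about the rows that $W$ fails to cover. Its union bound over the values of $Z$ follows the sample compression argument of Littlestone and Warmuth [11]. To handle costs, we apply that bound one cost class at a time.

**Lemma 1.** *Let $w\in\mathbb Z^n_+$, and let $f(u,U)$ be a real function of $u\in\mathbb R^n$ and $U\in\mathbb Z^n_+$ such that*

1. *$f$ is non-increasing in $U$;*
2. *$f$ is convex in $u$, and raising $u_j$ by $\varepsilon>0$ raises $f$ by an amount in $[0,w_j\varepsilon]$.*

*Let $W$ be a random rounding of $p$. Let $Z=Z(W)$ be integral, with $0\le Z\le W$ and $\mathbb E\,w^TZ\le\delta\,w^Tp$ for some $\delta\in(0,1]$. Then*
$$\mathbb Ef(p,W)\le\mathbb Ef(2W,Z)+8\delta\ln(e/\delta)\,w^Tp.$$

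*Proof.* **Step 1: Passing through the cost classes.** Partition the columns with $w_j>0$ into classes $L_1,\dots,L_q$, where $L_i=\{j:\kappa_i/2<w_j\le\kappa_i\}$ and $\kappa_1>\dots>\kappa_q$ are powers of two. Write $L_{\le i}=L_1\cup\dots\cup L_i$.

Let $(u^i,U^i)$ agree with $(2W,Z)$ on $L_{\le i}$ and with $(p,W)$ elsewhere. Then $(u^0,U^0)=(p,W)$. Also $f(u^q,U^q)\le f(2W,Z)$, because $U^q\ge Z$ and $f$ does not depend on $u_j$ when $w_j=0$.

For each pair $(u,U)$, fix a subgradient of $f(\cdot,U)$ at $u$. Let $g$ be the one chosen at $(u^{i-1},U^i)$, so that $0\le g_j\le w_j$. Monotonicity and convexity give
$$f(u^{i-1},U^{i-1})\le f(u^{i-1},U^i)\le f(u^i,U^i)+D_i,\qquad D_i=\sum_{j\in L_i}g_j(p_j-2W_j).$$
It remains to bound $\sum_i\mathbb ED_i$.

**Step 2: One class.** Condition on all coordinates of $W$ outside $L_i$. Now $g$ depends only on the restriction $\zeta$ of $Z$ to $L_{\le i}$. For each non-negative integral $\zeta$, let $\theta^\zeta_j\in[0,1]$ be the corresponding value of $g_j/\kappa_i$. Write $|\zeta|$ for the sum of the coordinates of $\zeta$. Then
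$$e^{D_i/(2\kappa_i)}\,\delta^{\sum_{j\in L_{\le i}}Z_j}\ \le\ \sum_\zeta\delta^{|\zeta|}\prod_{j\in L_{\le i}}\mathbf 1[W_j\ge\zeta_j]\prod_{j\in L_i}e^{\theta^\zeta_j(p_j/2-W_j)},\tag{1}$$
since the left side is one of the terms on the right.

Each $W_j$ is a sum of independent 0,1 variables. For fixed $\theta\in[0,1]$, it follows that
$$\mathbb Ee^{-\theta W_j}\le e^{-p_j(1-e^{-\theta})}\le e^{-\theta p_j/2}.$$
A non-decreasing and a non-increasing function of $W_j$ have non-positive covariance. Hence
$$\mathbb E\big[\mathbf 1[W_j\ge\zeta_j]\,e^{\theta(p_j/2-W_j)}\big]\le\Pr[W_j\ge\zeta_j].$$
Apply this in each term of (1), using independence, and recall that $\sum_{a\ge1}\Pr[W_j\ge a]=p_j$. The conditional expectation of the right side of (1) is at most
$$\prod_{j\in L_{\le i-1}}(1+\delta W_j)\prod_{j\in L_i}(1+\delta p_j).$$
Take logarithms, apply Jensen's inequality, and remove the conditioning. This gives
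$$\mathbb ED_i\le2\kappa_i\sum_{j\in L_{\le i}}\big(\ln(1/\delta)\,\mathbb EZ_j+\delta p_j\big).$$

**Step 3: Summing.** If $j\in L_a$, then $\sum_{i\ge a}2\kappa_i\le4\kappa_a\le8w_j$. Therefore
$$\sum_i\mathbb ED_i\le8\ln(1/\delta)\,\mathbb E\,w^TZ+8\delta\,w^Tp\le8\delta\ln(e/\delta)\,w^Tp.\qquad\square$$

### 2.2 The effect of one sample

Let $x$ be a fractional solution of $\mathtt{Cov}(A,b,c,d)$, and put $t=2^{14}\gamma$. Buy $d_j$ copies of every column with $tx_j\ge d_j$, at cost at most $t\,c^Tx$. Remove these columns, lower the demands accordingly, and remove the satisfied rows and the columns with $x_j=0$. The rest of $x$ is a fractional solution of what remains. We may thus assume $0<tx_j<d_j$ for all $j$.

Let $W$ be a random rounding of $tx$; note that $W\le d$. Fix one block. For $U\in\mathbb Z^n_+$, define
$$K(U)=\{v\ge0:\ (Av)_i\le b_i/2\text{ for every row $i$ of the block with }(AU)_i<b_i\}.$$
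This polyhedron contains $0$ and grows with $U$.

**Lemma 2.** *There is a map $W\mapsto v(W)\in K(W)$ with $v(W)\le x$ and $\mathbb E\,v(W)\ge\frac{31}{32}x$ coordinatewise.*

*Proof.* First fix $w\in\mathbb Z^n_+$, and set
$$f(u,U)=\min_{v\in K(U)}\ \sum_jw_j\max\{0,u_j-tv_j\}.$$
The expression being minimized is jointly convex in $(u,v)$, so $f$ is convex in $u$. The other conditions on $f$ in Lemma 1 are immediate.

Given $W$, call a row of the block *heavy* if $(AW)_i>tb_i/4$. Consider the program with costs $w$, upper bounds $W$, demands $b_i$ on heavy rows, and demand zero elsewhere. It has the fractional solution $4W/t$. Hence it has an integral solution $Z\le W$ with $w^TZ\le\delta\,w^TW$, where $\delta=4\gamma/t=2^{-12}$.

A row of the block with $(AZ)_i<b_i$ is not heavy. Thus $2W/t\in K(Z)$, and $f(2W,Z)=0$. Since $8\delta\ln(e/\delta)<1/32$, Lemma 1 gives $\mathbb Ef(tx,W)\le t\,w^Tx/32$. Take a minimizer in $f(tx,W)$ and truncate it coordinatewise at $x$. This defines a map $v(W)\in K(W)$ with $v(W)\le x$ and
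$$w^T\mathbb E\,v(W)\ge\tfrac{31}{32}w^Tx.\tag{2}$$

We now remove the dependence on $w$. As $v$ ranges over all maps with $v(W)\in K(W)$ and $v(W)\le x$, the vectors $\mathbb E\,v(W)$ form a polytope $Q$. Suppose $\frac{31}{32}x\notin Q-\mathbb R^n_+$. Then some $w\ge0$ satisfies $\max_{y\in Q}w^Ty<\frac{31}{32}w^Tx$. The inequality is strict, so we may take $w$ rational, and then integral. This contradicts (2). $\square$

### 2.3 Repeating the sample

*Proof of Theorem 1.* Let $L=\lceil\log_{4/3}k\rceil$. The algorithm has three steps.

1. Draw independent random roundings $W^1,\dots,W^L$ of $tx$, and let $W^*$ be their coordinatewise maximum.
2. For each block, take its rows with $(AW^*)_i<b_i$. Solve the LP for these rows, with their full demands $b_i$ and bounds $d$. Round the solution within a factor $\gamma$.
3. Return the coordinatewise maximum of $W^*$ and the $k$ rounded solutions.

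The output is feasible, and $\mathbb E\,c^TW^*\le tL\,c^Tx$.

Fix a block and its map from Lemma 2. The map is used only in the analysis. For each column $j$, the variables $\xi_j^\ell=1-v_j(W^\ell)/x_j$, for $\ell=1,\dots,L$, are independent. They lie in $[0,1]$ and have mean at most $1/32$. Call $j$ *bad* if $\sum_\ell\xi^\ell_j>L/4$. Since $16^\xi\le1+15\xi$ on $[0,1]$, Markov's inequality gives
$$\Pr[j\text{ is bad}]\le2^{-L}(1+15/32)^L\le(3/4)^L.$$

Let $i$ be a row of the block that $W^*$ fails to satisfy. Then every $W^\ell$ fails to satisfy it. The average $\bar v$ of the vectors $v(W^\ell)$ therefore has $(A\bar v)_i\le b_i/2$. Columns that are not bad have $\bar v_j\ge\frac34x_j$, so they contribute at most $\frac23b_i$ to $(Ax)_i$. The bad columns contribute at least $b_i/3$.

Thus $3x$, restricted to the bad columns, is feasible for this block's LP in step 2. The total expected cost of step 2 is at most $3\gamma k(3/4)^Lc^Tx\le3\gamma\,c^Tx$. Including the columns bought at the start, we pay at most $(t+tL+3\gamma)\,c^Tx=O(\gamma\log k)\,c^Tx$. $\square$

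## 3 Priorities and capacities on general matrices

### 3.1 The upper bound

*Proof of Theorem 2(a).* Group the rows according to the set $\{j:s_j\ge\pi_i\}$. A feasible instance has at most $k$ groups. Each group is obtained from $A$ by deleting rows and zeroing columns. It therefore has gap at most $\gamma$, and it satisfies Assumption 1 if $A$ does. Apply Theorem 1. $\square$

The same proof handles $p$ simultaneous priority criteria with $k$ levels each. There are then at most $k^p$ groups, so the gap is $O(\gamma p\log k)$.

We turn to CCIPs. For a set $F$ of columns, let $b_i^F=\max\{0,b_i-\sum_{j\in F}A_{ij}s_jd_j\}$. The *knapsack-cover relaxation* minimizes $c^Tx$ over $0\le x\le d$, subject to
$$\sum_{j\notin F}A_{ij}\min\{s_j,b^F_i\}\,x_j\ge b^F_i\qquad\text{for all $i$ and $F$}.\tag{3}$$
Let $\mathtt{opt}_P$ be its value. In polynomial time one can find $0\le x\le d$, of cost at most $\mathtt{opt}_P$, that satisfies (3) for $F=\{j:x_j\ge d_j/12\}$; see [4] and [5, Section 2.1].

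Put $\bar s_j=2^{\lfloor\log_2s_j\rfloor}$. The next lemma is the reduction of [5]. We include a proof because we need to know which priorities and costs it uses.

**Lemma 3.** *Suppose $\gamma(A)\le\gamma$. Suppose also that PCIPs on submatrices of $A$, with priorities $\bar s$ and costs $c$, have gap at most $\omega$. Then the CCIP has a solution of cost at most $(12\gamma+2\omega)\,\mathtt{opt}_P$. It can be found efficiently if both roundings are efficient.*

*Proof.* Take $x$ and $F$ as above. Buy $d_j$ copies of each $j\in F$, and let $\bar x$ be $x$ with its $F$-coordinates set to zero. Call a row with $b_i^F>0$ *large* if
$$\sum_{j:\ \bar s_j\ge b^F_i}A_{ij}\bar x_j\ge\tfrac12,$$
and *small* otherwise.

The vector $2\bar x$ is a fractional priority cover of the large rows, with thresholds $b^F_i$. Rounding it gives a set of columns outside $F$ that meets their residual demands.

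For a small row, (3) implies $\sum_{j:\bar s_j<b^F_i}A_{ij}\bar s_j\bar x_j\ge b^F_i/4$. For each value $\sigma$ of $\bar s$, let $x^\sigma$ be the restriction of $\bar x$ to the columns with $\bar s_j=\sigma$. Round $12x^\sigma\le d$ in the 0,1-CIP on these columns with demands $\lfloor12Ax^\sigma\rfloor$. A small row then receives supply at least
$$\sum_{\sigma<b^F_i}\sigma\big(12(Ax^\sigma)_i-1\big)\ge3b_i^F-2b^F_i=b^F_i.$$
The coordinatewise maximum of all these vectors is feasible and costs at most $(12\gamma+2\omega)\,c^Tx$. $\square$

*Proof of Theorem 2(b).* Combine Lemma 3 with part (a). The vector $\bar s$ takes at most $2+\log_2S$ values, which gives the bound in terms of $S$. $\square$

### 3.2 A matching integrality gap

We use a theorem of Bansal and Pruhs [3]: weighted multi-cover of points by planar regions of linear union complexity has constant integrality gap. Axis-parallel rectangles that are unbounded in a common direction have linear union complexity [2]. Upper bounds $d_j>1$ can be modelled by copies. Hence the point-rectangle incidence matrices of such rectangles have gap at most an absolute constant $\gamma_0$.

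*Proof of Theorem 3.* **Step 1: One copy.** Columns are pairs $(i,z)$ with $1\le i\le h$ and $z\in\{0,1\}^h$. A pair of strings $u,v\in\{0,1\}^h$ *uses* $(i,z)$ if
$$z_1\cdots z_i=v_1\cdots v_i\qquad\text{and}\qquad z_i\cdots z_h=u_i\cdots u_h.$$
Thus $(u,v)$ uses exactly one column for each position at which $u$ and $v$ agree.

Number the strings $v$ from $1$ to $2^h$ lexicographically, and number the strings $u$ lexicographically from the right. The pairs that use a column then form a rectangle $X\times Y$. These are the binary rectangles of [12].

Let $A_0$ have a one in row $(u,v)$ and that column when $u\in X$ and $v\ge\min Y$. Then $\gamma(A_0)\le\gamma_0$. Give the column priority $\max Y$, and give row $(u,v)$ threshold $v$. In the priority matrix, each row is covered exactly by the columns it uses.

**Step 2: Combining $g$ copies.** Take $g$ disjoint copies of the columns, so that $n=gh2^h$. A row of $A$ is a tuple $(u^1,\dots,u^g,v)$ in which the strings $u^a$ agree with $v$ in at least $gh/2$ positions in total. On copy $a$ it equals row $(u^a,v)$ of $A_0$. Its threshold is $v$.

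We claim that $\gamma(A)\le2g\gamma_0$. Given a fractional solution $x$, buy $d_j$ copies of each column with $2gx_j\ge d_j$. Consider a row with residual demand $\beta\ge1$. It receives amounts $m_1,\dots,m_g$ from the remaining columns of the $g$ copies, with $\sum_am_a\ge\beta$. Round $2gx$ on the remaining columns of each copy separately, with demands $\lfloor2gm_a\rfloor$. The row receives at least $2g\beta-g\ge\beta$, which proves the claim.

**Step 3: The priority gap.** Setting every variable to $2/(gh)$ gives a fractional priority cover of value $2^{h+1}$. Let $Z$ be any set of at most $gh2^h/4$ columns. We find a row that $Z$ does not cover.

In copy $a$, let $\varphi_i$ flip bit $i$ of $z$ if $Z$ contains $(i,z)$ or $(i,z\oplus e_i)$, and let it fix $z$ otherwise. Each $\varphi_i$ is a permutation, and so is $\Phi_a=\varphi_h\circ\dots\circ\varphi_1$.

Suppose $v=\Phi_a(u)$. The string passed to $\varphi_i$ is $z=v_1\cdots v_{i-1}u_i\cdots u_h$. If $u_i=v_i$, no flip occurs, so $(i,z)\notin Z$. Hence $(u,v)$ uses no column of $Z$ in copy $a$.

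Over all copies and all starting strings, there are at most $2|Z|$ flips. For some $v$, the strings $u^a=\Phi_a^{-1}(v)$ therefore disagree with $v$ in at most $2|Z|/2^h\le gh/2$ positions in total. This tuple is an uncovered row, so the gap is at least $gh/8$.

**Step 4: Capacities.** Replace each priority $s_j$ by the supply $(2n)^{s_j}$ and each threshold $\pi_i$ by the demand $(2n)^{\pi_i}$. Set $d=\mathbf 1$. Columns of priority below $\pi_i$ cannot satisfy row $i$ even together, so the integral solutions are unchanged.

If $b^F_i>0$, then $F$ contains no column used by row $i$, and each such column has coefficient $b^F_i$ in (3). The fractional cover from Step 3 thus satisfies (3). $\square$

In this construction $S\le(2n)^{2^h}$, so $\log\log S=O(h)$ once $h$ is large in terms of $g$. The bound $O(\gamma\log\log4S)$ is therefore tight as well.

## 4 Totally unimodular matrices with unit costs

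Let $\mathcal F$ be a family of subsets of a linearly ordered set $B$. An *$r$-net* is a subset of $B$ that contains one of the first $r$ elements of every member of size at least $r$. Theorem 4 reduces to the following statement.

**Lemma 4.** *For any order on the $n$ columns of a TU 0,1 matrix and any $r\ge1$, the supports of the rows have an $r$-net of size $O(n/r)$. It can be found in polynomial time.*

*Proof of Theorem 4.* Let $x$ be a fractional priority cover; we may assume $x\le\mathbf 1$. Replace column $j$ by $\lfloor2nx_j\rfloor$ copies, which preserves total unimodularity. Order the copies by non-increasing priority. Each row contains at least $n$ copies that meet its threshold, and these come first. An $n$-net thus gives a priority cover, of size $O(\sum_jx_j)$ by Lemma 4. For CCIPs, apply Lemma 3 with $\gamma=1$. $\square$

### 4.1 Two families with small nets

The *trace* of a set $P$ on $Y$ is $P\cap Y$. Call a family *thin* if it has at most $C|Y|$ distinct traces on every non-empty $Y$. Throughout, $C$ is an absolute constant.

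We need the following case of the main theorem of [6]. Suppose that every set of $y\ge1$ columns of a 0,1 matrix induces at most $Cy$ distinct rows with any given number of ones. Then a fractional set cover can be rounded in polynomial time, losing a factor that depends only on $C$.

**Lemma 5.** *A thin family has an $r$-net of size $O(|B|/r)$.*

*Proof.* Discard the members with fewer than $r$ elements, and truncate the others to their first $r$ elements. The trace of a truncated member on $Y$ is an initial segment of the trace of the original member. Hence there are at most $C|Y|$ traces of each size. Apply the theorem of [6] to the fractional cover that assigns $1/r$ to every element. $\square$

**Lemma 6.** *A family of paths in a forest with ordered edge set $B$ has an $r$-net of size at most $2|B|/r$.*

*Proof.* Reveal the edges in order, starting with $N=\emptyset$. Whenever a path has just had its $r$th edge revealed and contains no edge of $N$, add one of its revealed edges to $N$. Choose one with at least $a=\lfloor(r-1)/2\rfloor$ revealed edges of the path on each side. Since $N$ only ever contains revealed edges, it ends as an $r$-net.

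Delete $N$ from the forest. Give a component with $e$ revealed edges the potential $\max\{0,e-a\}$. Revealing an edge raises the total potential by at most one. Adding an edge to $N$ splits a component into two, each with at least $a$ revealed edges. This lowers the total by $a+1\ge r/2$. Hence $|N|\le2|B|/r$. $\square$

### 4.2 Decomposing the rows

Let $B$ be the column set of a TU matrix $A$, and let $P_i\subseteq B$ be the support of row $i$. The matrix $[I\mid A^T]$ represents over $\mathbb F_2$ a regular matroid $M$, whose elements are the columns and rows of $A$. A *cycle* of a binary matroid is a set of elements whose vectors sum to zero. Each $P_i\cup\{i\}$ is a cycle of $M$, and $B$ contains no non-empty cycle. Sums of sets below are symmetric differences.

We use Seymour's theorem [13] in the tree form of Dinitz and Kortsarz [8]; see also [9]. In polynomial time one can find a tree $T$ and binary matroids $M_v$, $v\in T$, with these properties.

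- Each $M_v$ is graphic, cographic, or obtained from the ten-element matroid $R_{10}$ by deleting elements and adding parallel ones.
- Each element of $M$ lies in exactly one $M_v$; we say that $v$ *owns* it. Every other element lies in exactly two of the matroids, at adjacent nodes.
- For each edge $uv$, the shared set $X_{uv}$ is empty, a singleton, or a three-element circuit (a *triangle*) of both $M_u$ and $M_v$.
- The cycles of $M$ are exactly the sums of consistent families $(C_v)_{v\in T}$. A family is *consistent* if each $C_v$ is a cycle of $M_v$ and $C_u\cap X_{uv}=C_v\cap X_{uv}$ on every edge.

**Patterns.** Let $u$ be a neighbour of $v$, and consider the component of $T-v$ that contains $u$. Call $J\subseteq X_{uv}$ *realizable* in this branch, with *pattern* $P\subseteq B$, if $J\cup P$ is the sum of a consistent family on the branch.

The pairs $(J,P)$ form a vector space. If $J=\emptyset$, then $P$ is a cycle of $M$ inside $B$, so $P=\emptyset$. Hence $P$ is a linear function of $J$. A whole triangle is realizable with empty pattern. It follows that a branch has at most three non-empty patterns.

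Root $T$, and let $B_u$ be the set of columns owned in the subtree of $u$. For a non-root node $u$, the patterns of this subtree are the *down patterns* of $u$. The patterns of the rest of the tree are its *up patterns*. Restricting consistent families to subtrees gives two facts.

**(P1)** If row $i$ is owned outside the subtree of $u$, then $P_i\cap B_u$ is a down pattern of $u$. Otherwise $P_i\setminus B_u$ is an up pattern of $u$.

**(P2)** If $P$ is a down pattern of $u$ and $u'$ is a descendant of $u$, then $P\cap B_{u'}$ is a down pattern of $u'$.

**Slices.** Let $v_0,v_1,\dots$ be the path from the owner of row $i$ to the root. The *slice* of the row at $v_\ell$ is $P_i\cap(B_{v_\ell}\setminus B_{v_{\ell-1}})$, where $B_{v_{-1}}=\emptyset$. It is *inner* if $P_i\not\subseteq B_{v_\ell}$. The first slice that is not inner is the *top* slice.

The inner slices and the top slice partition $P_i$. By (P1), a slice at $v$ meets $B_u$ in a down pattern, possibly empty, for each child $u$ of $v$.

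For $Y\subseteq B$, define
$$\lambda_v(Y)=1+|\{y\in Y:v\text{ owns }y\}|+|\{\text{children $u$ of $v$}:B_u\cap Y\ne\emptyset\}|.$$

**Lemma 7.** *(a) If $M_v$ is not graphic, the slices at $v$ have $O(\lambda_v(Y))$ traces on any $Y$.*

*(b) If $M_v$ is graphic, there is a forest $F_v$ with a distinguished vertex, its hub, and with edges labelled by disjoint subsets of $B_v$, such that:*

- *each label is a single column owned by $v$, or an intersection of down patterns of one child, with at most three labels per child;*
- *each slice at $v$ is the union of the labels on a path, and for an inner slice this path contains the hub.*

*Proof.* Represent $M_v$ over $\mathbb F_2$. Consider sets $D$ made up of columns owned by $v$ and, for each neighbour $u$, a subset of $X_{uv}$ realizable in the branch of $u$. The *expansion* of $D$ replaces each of these subsets by its pattern.

If the vectors of $D$ sum to zero, its expansion is a cycle of $M$ inside $B$, and hence is empty. So the expansion is a linear function $\psi$ of the vector sum of $D$. Two elements of a triangle sum to the third. The domain of $\psi$ is therefore spanned by the owned columns and the realizable singletons.

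Take a row $i$ with a slice at $v$, and a consistent family that sums to $P_i\cup\{i\}$. If $v$ owns $i$, removing $i$ from $C_v$ shows that $P_i=\psi(i)$. If $i$ is owned in the subtree of a child $u$, remove $C_v\cap X_{uv}$ instead. This shows that $P_i\setminus B_u=\psi(e)$, where $e$ is zero or an element of $X_{uv}$. In both cases,
$$\text{the slice is }\psi(e)\cap B_v,\quad\text{with $e$ zero or an element of $M_v$},\tag{4}$$
and it is inner exactly when $\psi(e)\not\subseteq B_v$.

(a) In the $R_{10}$ case there are at most eleven choices for the vector $e$. Suppose that $M_v$ is cographic. Let $E_0$ consist of the owned columns outside $Y$, together with the realizable singletons shared with the parent or with a child $u$ satisfying $B_u\cap Y=\emptyset$.

The linear map $e\mapsto\psi(e)\cap B_v\cap Y$ vanishes on $E_0$. Modulo the span of $E_0$, its domain has dimension at most $3\lambda_v(Y)$. Cographic matroids are closed under minors, and a simple cographic matroid of rank $q$ has at most $3q$ elements. Apply this to the elements of $M_v/E_0$ in the domain. The vectors $e$ in (4) fall into at most $9\lambda_v(Y)+1$ classes modulo the span of $E_0$, and each class gives one trace.

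(b) Take a graph for $M_v$, and represent each edge by the sum of its ends. Build a labelled graph on its vertices as follows. Keep each owned column, labelled by itself. For each neighbour $u$, the number of realizable singletons in $X_{uv}$ is zero, one or three.

- If it is one, keep that edge, labelled by its pattern.
- If it is three, add a new vertex joined to the three corners of the triangle. Label the edge to a corner by the intersection of the patterns of the two triangle edges at that corner.

In the second case the three patterns sum to zero, so every column lies in none or exactly two of them. The three labels are thus disjoint. Moreover, the pattern of a triangle edge is the union of the two labels on the route through the new vertex.

Every cycle of the labelled graph corresponds to a set $D$ with vector sum zero, so all its labels are empty. Contracting the edges with empty labels therefore leaves a forest. For $e$ as in (4), $\psi(e)$ is the union of the labels on an edge set with at most two vertices of odd degree. In a forest, such an edge set is a path, possibly with no edges.

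Finally, the edges introduced for the parent form a connected subgraph. Contract it to a single vertex, the hub. (If no such edge was introduced, there are no inner slices and any vertex will do.) The path now carries exactly $\psi(e)\cap B_v$. If $\psi(e)\not\subseteq B_v$, it used an edge introduced for the parent, so it now contains the hub. $\square$

Split each inner slice $R$ at a node $v$ into two parts $R^1,R^2$, by a rule that depends only on $v$ and $R$. If $M_v$ is graphic, cut its path at the hub. Otherwise put $R^1=R$ and $R^2=\emptyset$. For $a\in\{1,2\}$, let $Q_i^a$ be the union of the parts $R^a$ over all inner slices of row $i$. Then $P_i$ is the union of $Q^1_i$, $Q^2_i$ and its top slice.

**Lemma 8.** *The down patterns of all nodes, together with all the sets $Q^a_i$, form a thin family.*

*Proof.* Fix a non-empty $Y\subseteq B$. Let $T'$ be the union of the paths from the root to the owners of $Y$. Call a node of $T'$ *special* if it is the root, owns an element of $Y$, or has at least two children in $T'$. There are at most $2|Y|$ special nodes, and their values $\lambda_v(Y)$ sum to $O(|Y|)$.

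Partition $T'$ into *chains*. Each consists of one special node and the maximal run of non-special nodes directly above it. The set $B_v\cap Y$ is the same for all nodes $v$ of a chain.

A down pattern of a node outside $T'$ has empty trace. For a node in $T'$, (P2) shows that the trace is also that of a down pattern of the special node of its chain. So down patterns give $O(|Y|)$ traces.

Now consider $Q^a_i$. Let $v$ be the first node of $T'$ on the path from the owner of $i$ to the root. Fix the chain containing $v$, with lowest node $v^-$ and highest node $v^+$. We count the possible traces outside and inside $B_v$.

*Outside $B_v$.* This trace is empty if $v$ is the root. Otherwise $Y\setminus B_v=Y\setminus B_{v^+}$. The up pattern $P_i\setminus B_{v^+}$ determines all slices above $v^+$, and which of them are inner. It therefore determines $Q^a_i\setminus B_{v^+}$. This leaves at most four possibilities.

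*Inside $B_v$.* The slices below $v$ miss $Y$. So this trace is empty, or is the trace of $R^a$ for an inner slice $R$ at $v$. There are three cases.

- If $v\ne v^-$, then $B_v\cap Y\subseteq B_{v^-}$. By (P1), (P2) and Lemma 7(b), $R^a\cap B_{v^-}$ is built from the down patterns of $v^-$ by unions and intersections. This gives $O(1)$ possibilities for the whole chain.
- If $v=v^-$ and $M_v$ is not graphic, Lemma 7(a) gives $O(\lambda_v(Y))$ possibilities.
- If $v=v^-$ and $M_v$ is graphic, then $R^a$ comes from a path that starts at the hub. Its trace is determined by the last edge whose label meets $Y$, if there is one. At most $3\lambda_v(Y)$ edges have such labels.

Each chain thus accounts for $O(\lambda_{v^-}(Y))$ traces, and the total is $O(|Y|)$. $\square$

### 4.3 Building the net

*Proof of Lemma 4.* If $r<18$, take all of $B$. Otherwise let $\rho=\lfloor r/18\rfloor$. By Lemma 5, the family in Lemma 8 has a $\rho$-net $N_0$ of size $O(n/\rho)$.

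It remains to deal with top slices. For a non-root node $u$, let $O_u$ consist of the first $\rho$ elements of each of its down patterns, taking the whole pattern if it is shorter. Thus $|O_u|\le3\rho$. Put $O_u=\emptyset$ at the root.

Let $U_v$ be the disjoint union of the columns owned by $v$ and the sets $O_u$ of its children. By (P2), $O_v\subseteq U_v$. Consequently
$$\sum_v\big(|U_v|-|O_v|\big)=n,$$
and every term is non-negative. Call $v$ *busy* if $|U_v|\ge6\rho$. A busy node has $|U_v|\le2(|U_v|-|O_v|)$, so the sets $U_v$ of the busy nodes have total size at most $2n$.

At each busy node $v$, the traces of the slices on $U_v$ have a $6\rho$-net $N_v$ of size $O(|U_v|/\rho)$. If $M_v$ is not graphic, this follows from Lemmas 7(a) and 5, because $\lambda_v(Y)\le1+|Y|$. If $M_v$ is graphic, replace each edge of $F_v$ by a path whose edges are the elements of its label that lie in $U_v$, contracting it if there are none. Then apply Lemma 6.

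Let $N$ be the union of $N_0$ and all the sets $N_v$. It has size $O(n/r)$. To see that it is an $r$-net, take a row with $|P_i|\ge r$. One of $Q^1_i$, $Q^2_i$ and the top slice contains at least $6\rho$ of the first $r$ elements of $P_i$. It suffices to hit one of the first $6\rho$ elements of that set. For $Q^1_i$ and $Q^2_i$, the net $N_0$ does so.

Suppose the set is the top slice $R$, at node $v$. If $\rho$ of its first $6\rho$ elements lie in $B_u$ for a single child $u$, then $N_0$ hits one of them, since $R\cap B_u$ is a down pattern. Otherwise all $6\rho$ elements lie in $U_v$. Then $v$ is busy, and $N_v$ hits one of them.

The patterns can be computed by Gaussian elimination, and graphs for the graphic matroids can be found in polynomial time. All families used have polynomial size, so the whole construction runs in polynomial time. $\square$

## 5 Concluding remarks

Given only the gap $\gamma$ of a 0,1-CIP, the worst-case gap of its priority and capacitated versions with $k$ levels is $\Theta(\gamma\log k)$. For TU matrices with unit costs it is constant, so the conjecture of [5] holds in that case.

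Our results have two limits. Theorem 3 concerns the LP relaxations and is not a hardness result. For TU matrices with general costs we prove only the $O(\log k)$ bound of Theorem 2, because Lemma 6 and the bound on the busy nodes both count columns without regard to their cost.
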